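# When Active Parameter Estimation in Bayesian Networks Loses to Random Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong and Koller's *active learner* estimates the parameters of a Bayesian network by greedily requesting samples in which some controllable variables take chosen values. It is consistent for strictly positive parameters. This paper asks whether it can nevertheless be much worse than random sampling, even when its prior is correct. We fix the network and allow queries on any subset of the controllable variables. The answer depends on the presence of a *confounder*: an uncontrollable ancestor of a controllable variable, with a child that lies outside that variable's ancestry. Without a confounder, for every Dirichlet prior, the worst-case KL risk after $N$ queries is $O(1/N)$, and the Bayes risk is, to first order, at most that of random sampling. With a confounder, for every Dirichlet prior, the worst-case risk does not tend to zero. Under the BDeu prior with equivalent sample size one, the Bayes risk is then $\Omega(N^{-1/2})$, against $\Theta(1/N)$ for random sampling. We also give a small change to the query score that restores both guarantees on every network.

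## 1 Introduction

Before we let an algorithm choose our data, we would like to know that it will not do much worse than choosing at random. A Bayesian learner with a wrong prior can be misled. But if the true parameters are drawn from its own prior, and it is always free to request a random sample, we might expect it to be safe.

We study this question for the algorithm of Tong and Koller [11]. Their learner asks for an instance in which certain variables take specified values. The answer is a biased sample of the ancestors of those variables, so the learner leaves the ancestors' parameters unchanged and updates only the rest. Tong and Koller state a consistency theorem for non-deterministic distributions, without a rate. The only losses to random sampling that they report come from priors that are confident and wrong.

We show that this update rule can create a trap. The learner uses the upstream parameters to predict what a query will reveal. If the prediction is mistaken, asking the query does not correct it, and so the learner asks again. We characterize the networks in which this prevents uniform convergence. In those networks the learner enters the trap by itself, whatever its prior, for true parameters near a face of the parameter space. Common priors put enough weight there to change the exponent of the Bayes risk. In all other networks the greedy rule has risk $O(1/N)$, however small the true probabilities are.

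Greedy design has been analyzed in several other settings. The closest result we know is that of Li and Zhao [7], who prove asymptotic optimality of greedy selection using the full likelihood, at a fixed interior parameter of a regular model. Mussmann [8] gives tight approximation ratios for myopic Bayesian linear regression, where the value of a query does not depend on earlier answers. Finite-sample guarantees are known for two-stage and optimistic designs [2, 10]. Myopic rules are also known to be costly on constructed instances [3], and *incomplete learning* is a classical phenomenon for reward-seeking agents [4, 9]. These results do not control the present algorithm near the boundary of the parameter space, which is where the comparison with random sampling is decided.

## 2 Active Learning in Bayesian Networks

Let $\mathcal G$ be a directed acyclic graph on variables $X_1,\dots,X_n$, where $X_i$ has $r_i\ge2$ values and parents $\mathbf U_i$. A *row* $\rho=(i,\mathbf u)$ is a variable together with an assignment to its parents. It carries a multinomial $\theta_\rho$ with $d_\rho=r_i-1$ free parameters. There are $D$ rows and $d=\sum_\rho d_\rho$ parameters. We write $P=P_\theta$ for the joint distribution and $P(\rho)=P(\mathbf U_i=\mathbf u)$. We call $\theta$ *positive* if all its entries are.

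The prior $\Pi$ makes the rows independent and Dirichlet, with hyperparameters $\alpha_{x|\rho}>0$, the smallest being $\alpha_{\min}$. The *BDeu prior* [5] with equivalent sample size $s$ has $\alpha_{x|\rho}=s/(r_i|Dom[\mathbf U_i]|)$. At any time, $m_\rho$ is the sum of the current hyperparameters of $\rho$, $\hat\theta_\rho$ is their normalization, and $\hat P=P_{\hat\theta}$. A hat always means that $\hat\theta$ replaces $\theta$.

A set $\mathcal C$ of variables is *controllable*. A *query* $q$ assigns values to a subset $\mathbf Q\subseteq\mathcal C$, and its answer is a full instance drawn from $P(\cdot\mid q)$. The set $\mathcal Q$ consists of all such queries, including the empty query $\emptyset$. Let $An(\mathbf Q)$ consist of $\mathbf Q$ and its ancestors. Variables outside $An(\mathbf Q)$ are *updateable*, and only their rows receive the usual Dirichlet update. The probability that $q$ updates $\rho=(i,\mathbf u)$ is therefore

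$$P_q(\rho)=P(\mathbf u\mid q)\,\mathbf 1\{X_i\notin An(\mathbf Q)\}.$$

The *gain* of a row is $g_\rho=H(\hat\theta_\rho)-\sum_x\hat\theta_{x|\rho}H(\hat\theta_\rho^{+x})$, where $H$ is entropy and $\hat\theta^{+x}_\rho$ is the estimate after one more observation of $x$. The *greedy learner* of [11, Eq. (8)] asks a query maximizing

$$S(q)=\sum_\rho \hat P(\rho)\,\hat P_q(\rho)\,g_\rho. \tag{1}$$

Any fixed rule may be used to break ties. Random sampling is the case $\mathcal C=\emptyset$.

The loss after $N$ queries is $L_N=KL(P\,\|\,\hat P)=\sum_\rho P(\rho)KL(\theta_\rho\|\hat\theta_\rho)$. We consider two risks:

$$Max(N)=\sup_{\theta\text{ positive}}E_\theta L_N,\qquad Bayes(N)=E_{\theta\sim\Pi}E_\theta L_N.$$

The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $\mathcal G$, the domains, $\mathcal C$ and the prior. They never depend on $\theta$ or on time. We write $\|\cdot\|_s$ for the $L^s$ norm of a random variable, with $s$ fixed.

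**Lemma 2.1** *We have $g_\rho\asymp m_\rho^{-2}$. If all hyperparameters of $\rho$ tend to infinity, then $2m_\rho^2g_\rho\to d_\rho$.*

*Proof.* Drop the index $\rho$. Since $\sum_x\hat\theta_x\hat\theta^{+x}=\hat\theta$, we have $g=\sum_x\hat\theta_xKL(\hat\theta^{+x}\|\hat\theta)$. Direct calculation gives $\sum_x\hat\theta_x\chi^2(\hat\theta^{+x}\|\hat\theta)=(r_i-1)/(m+1)^2$. The two divergences average $y\ln y-y+1$ and $(y-1)^2$ over the likelihood ratios $y=\hat\theta^{+x}_{x'}/\hat\theta_{x'}$. These ratios lie in $(0,1+1/\alpha_{\min}]$, where the two functions are within constant factors. If all hyperparameters diverge, then $y\to1$ and the quotient of the functions tends to $1/2$. ∎

We also need two sampling facts. Because $An(\mathbf Q)$ is closed under taking parents, an answer can be generated by drawing $An(\mathbf Q)$ given $q$, and then drawing each remaining variable from its row. Hence the values recorded in a fixed row form an initial segment of an i.i.d. $\theta_\rho$ sequence. Likewise, the answers to a fixed query form an initial segment of an i.i.d. sequence. We extend finite segments with fresh draws, and we never use independence between different sequences.

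Let $k_q$ be the number of times $q$ has been asked, and put $\nu_\rho=1+\sum_qk_qP_q(\rho)$. By the strong law of large numbers, almost surely,

$$m_\rho\to\infty\iff\nu_\rho\to\infty,\quad\text{and in that case } m_\rho/\nu_\rho\to1. \tag{2}$$

## 3 Confounders

We begin with the smallest network in which the learner can be trapped.

**Proposition 3.1** *Consider the binary network $X\leftarrow W\to Y$ with $\mathcal C=\{X\}$. If all hyperparameters equal one, the greedy learner has $Bayes(N)=\Omega((\ln N)/N)$. Under the BDeu prior with $s=1$, it has $Bayes(N)=\Omega(N^{-1/4})$.*

*Proof.* Call a history *quiet* if every answer has $W=0$ and every answer to $\emptyset$ has $X=0$. Consider a quiet history with $t$ queries, $k$ of them empty. Then

$$\varepsilon:=\hat P(W=1)\asymp\frac1{k+1},\qquad \hat P(X=1\mid W=0)\asymp\frac1{k+1},\qquad \hat P(X=1\mid W=1)=\frac12.$$

The two rows of $Y$ have gains $g_0\asymp(t+1)^{-2}$ and $g_1$, a constant. With $\pi_x=\hat P(W=1\mid X=x)$,

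$$S(X=x)=(1-\pi_x)(1-\varepsilon)g_0+\pi_x\varepsilon g_1.$$

Bayes' rule gives $\pi_1\gtrsim1$. So $S(X=1)\gtrsim(k+1)^{-1}$, whereas $S(\emptyset)\lesssim(k+1)^{-2}$. Thus $k$ stays bounded, and $\varepsilon\ge\varepsilon_0$ for a constant $\varepsilon_0>0$.

The first query is $\emptyset$, since initially all three scores have the same terms for $Y$ and $S(\emptyset)$ has further positive terms. Afterwards $\pi_1>\pi_0$, so $X=1$ beats $X=0$ once $g_0<\varepsilon_0g_1$. Hence a quiet history contains at most a constant number $b$ of queries other than $X=1$.

Write $p=P(W=1)$ and $p_w=P(X=1\mid W=w)$. Suppose that

$$p\le\varepsilon_0/2,\qquad 1/4\le p_0\le1/2,\qquad pp_1\le1/N.$$

Then $P(W=1\mid X=1)\le8/N$, and each other query keeps the history quiet with probability at least $1/4$. For $N>8$, the first $N$ rounds are quiet with probability at least $4^{-b}(1-8/N)^N$. In that case Pinsker's inequality gives $L_N\ge\varepsilon_0^2/2$. The displayed conditions have prior probability $\Omega((\ln N)/N)$ and $\Omega(N^{-1/4})$ under the two priors. ∎

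Intuitively, the learner has seen that $X=1$ is rare when $W=0$. It concludes that asking for $X=1$ is a good way to find cases with $W=1$. Every answer is evidence against this conclusion, but the evidence is upstream of the query and is discarded.

We now turn to arbitrary networks. A *confounder* is a variable $W\notin\mathcal C$ for which there are $X\in\mathcal C$ and a child $Y$ of $W$ such that

$$W\in An(X)\quad\text{and}\quad Y\notin An(X).$$

A confounder is observed in every answer, like all other variables. There are no confounders if, for example, $\mathcal C$ consists of roots, or $\mathcal C$ contains every variable, or $\mathcal G$ is a directed chain.

To describe the benefit of querying, let $\mathcal M$ be the convex hull of the vectors $(P_q(\rho))_\rho$ for $q\in\mathcal Q$. For positive $\theta$, define

$$\Phi(\theta)=\min_{\mu\in\mathcal M}\ \sum_\rho \frac{d_\rho P(\rho)}{\mu_\rho}. \tag{3}$$

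Taking $\mu=P_\emptyset$ shows that $\Phi\le d$.

**Theorem 3.2** *Fix $\mathcal G$, $\mathcal C$ and any Dirichlet prior, and run the greedy learner.*

*(a) If there is no confounder, then*

$$Max(N)=O(1/N)\quad\text{and}\quad N\cdot Bayes(N)\to\tfrac12E_\Pi\Phi\le \tfrac d2.$$

*The last inequality is strict if some controllable variable has a child.*

*(b) If $W$ is a confounder, then $\liminf_N Max(N)>0$. Moreover, for each value $w$ of $W$,*

$$Bayes(N)=\Omega(N^{-a}),\qquad a=\sum_{\mathbf v}\alpha_{w|\mathbf v},$$

*where $\mathbf v$ ranges over the assignments to the parents of $W$.*

Part (a) with $\mathcal C=\emptyset$ gives the familiar Bayes risk $(1+o(1))\,d/(2N)$ of random sampling. In part (b), $a$ is the number of imaginary prior samples with $W=w$. For BDeu it equals $s/|Dom[W]|$. So when $s=1$, on *every* confounded network, the learner's Bayes risk exceeds that of random sampling by a factor $\Omega(\sqrt N)$.

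The exponent in (b) cannot be improved in general.

**Theorem 3.3** *On every network, the greedy learner has $Bayes(N)\le N^{-\min(1,\alpha_{\min})+o(1)}$. If $\alpha_{\min}>1$, then $N\cdot Bayes(N)\to\frac12E_\Pi\Phi$.*

Thus, if some root is a confounder and all hyperparameters equal $\alpha\le1$, the Bayes risk is $N^{-\alpha+o(1)}$. The exponent $1/4$ in Proposition 3.1 is also exact.

## 4 Confounded Networks

We first show that the learner can stop updating a confounder forever when one of its values is impossible. We then transfer this behavior to positive parameters.

Fix $W,X,Y$ as in the definition, a value $w$ of $W$, and a directed path $W\to Z_1\to\dots\to Z_h=X$. Label one value of each $Z_j$ as $1$. Let $\Theta^0$ be the set of parameters in which $\theta_{w|\mathbf v}=0$ for all $\mathbf v$ and every other entry is positive. Call a row *phantom* if its parent assignment includes $W=w$, and *real* otherwise.

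For $\theta\in\Theta^0$, an instance has positive probability exactly when $W\ne w$. Since $W\notin\mathcal C$, every query can be answered. Phantom rows are never updated. A real row has $P(\rho)>0$, and it has $P_q(\rho)>0$ exactly when $\hat P_q(\rho)>0$.

Let $\Theta_\eta$ be the nonempty, relatively open subset of $\Theta^0$ defined by three conditions:

- Every entry of every proper ancestor $X_i$ of $W$ exceeds $1/(2r_i)$.
- Every row of $Z_1$ gives the value $1$ probability less than $\eta$.
- For $j\ge2$, a row of $Z_j$ gives the value $1$ probability more than $1/2$ if it has $Z_{j-1}=1$, and less than $\eta$ otherwise.

On $\Theta_\eta$ we have $P(\mathbf v)\gtrsim1$ and $P(X=1)\le n\eta$. Hidden constants do not depend on $\eta$.

Call a round *open* if $W$ is updateable in it, and let $\tau$ count the open rounds so far. For any history, $m_{(W,\mathbf v)}\lesssim1+\tau$, so

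$$\varepsilon:=\hat P(W=w)=\sum_{\mathbf v}\hat P(\mathbf v)\hat\theta_{w|\mathbf v}\gtrsim\frac1{1+\tau}. \tag{4}$$

**Lemma 4.1** *There is an $\eta>0$ such that, for every $\theta\in\Theta_\eta$, almost surely only finitely many rounds are open.*

*Proof.* Take a run on which the strong law holds for all the sequences of Section 2, and suppose that $\tau\to\infty$.

*Step 1: every real row is learned.* Some query $q$ that leaves $W$ updateable is asked infinitely often. By (2), every real row with $\hat P_q(\rho)>0$ has $m_\rho\to\infty$. This includes the rows of $W$ compatible with $q$, so

$$\hat P(W=w\mid q)=\sum_{\mathbf v}\hat P(\mathbf v\mid q)\hat\theta_{w|\mathbf v}\to0.$$

A phantom row has $\hat P_q(\rho)\le\hat P(W=w\mid q)$. Hence $S(q)\to0$, and so $S(\emptyset)\to0$ along the rounds in which $q$ is chosen.

Each estimated row either converges to the true row or is eventually a fixed positive vector. So every entry other than the $\hat\theta_{w|\mathbf v}$ has a positive limit, and so does $\hat P(\rho)$ for every real $\rho$. Since $S(\emptyset)\gtrsim\hat P(\rho)^2/m_\rho^2$, every real row has $m_\rho\to\infty$. Therefore the real rows converge to their true values and $\hat P\to P$.

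The remaining estimates hold at all sufficiently late times of the run.

*Step 2: a query that does not update $W$ has a large score.* The rows of $Z_1$ with $W=w$ are at their prior values. For $j\ge2$, each row of $Z_j$ with $Z_{j-1}=1$ is either at its prior value or gives $1$ an estimated probability above $1/2$. Sampling forward from $\hat P$ shows that $\hat P(W=w,X=1)\gtrsim\varepsilon$. Also, $\hat P(X=1)\le2n\eta$.

The query $X=1$ leaves $Y$ updateable, and the phantom rows of $Y$ have constant gains. Summing over their parent assignments $\mathbf u$ and using Cauchy–Schwarz,

$$S(X=1)\gtrsim\sum_{\mathbf u}\frac{\hat P(\mathbf u,X=1)^2}{\hat P(X=1)}\gtrsim\frac{\hat P(W=w,X=1)^2}{\hat P(X=1)}\gtrsim\frac{\varepsilon^2}{\eta}. \tag{5}$$

*Step 3: open rounds owe their scores to real rows.* Let $q$ be chosen in an open round. Because $\hat P(\mathbf v)\gtrsim1$, we have $\hat P(W=w\mid q)\le\max_{\mathbf v}\hat\theta_{w|\mathbf v}\lesssim\varepsilon$. Phantom rows have $\hat P(\rho)\le\varepsilon$, so their contribution to $S(q)$ is $\lesssim\varepsilon^2$. But $S(q)\ge S(X=1)$. By (5), if $\eta$ is small enough, the real rows contribute at least $S(q)/2$.

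*Step 4: the real rows cannot sustain this.* The quantity $A=\sum_{\rho\text{ real}}P(\rho)/\nu_\rho$ is positive and nonincreasing. By (2), Lemma 2.1 and Steps 1 and 3, an open round with query $q$ decreases it by

$$(1+o(1))\sum_{\rho\text{ real}}\frac{P(\rho)P_q(\rho)}{\nu_\rho^2}\gtrsim S(q)\ge\max\{S(\emptyset),S(X=1)\}.$$

Cauchy–Schwarz gives $S(\emptyset)\gtrsim\sum_{\rho\text{ real}}(P(\rho)/\nu_\rho)^2\gtrsim A^2$. Let $A_j$ be the value of $A$ just before the $j$th open round. With (4) and (5), for all large $j$,

$$A_j-A_{j+1}\ge c\,\max\Big\{A_j^2,\ \frac1{\eta j^2}\Big\},$$

where $c>0$ depends on neither $\eta$ nor $\theta$.

The first bound gives $1/A_{j+1}-1/A_j\ge c$, so $\limsup jA_j\le1/c$. Summing the second from $j$ to infinity gives $jA_j\ge c/\eta$. These contradict each other when $\eta<c^2$. ∎

*Proof of Theorem 3.2(b).* For positive $\theta$, put $\delta_{\mathbf v}=\theta_{w|\mathbf v}$. Obtain $\theta^0\in\Theta^0$ by setting these entries to zero and renormalizing the rows of $W$. Under a Dirichlet prior, the $\delta_{\mathbf v}$ are independent Beta variables with first parameters $\alpha_{w|\mathbf v}$. They are independent of $\theta^0$, which lies in $\Theta_\eta$ with positive probability.

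By Lemma 4.1 and countable additivity, there are $b<\infty$, $\beta>0$, and a set $\Theta'\subseteq\Theta_\eta$ of positive probability with the following properties. Under each $\theta^0\in\Theta'$, every query has probability at least $\beta$, and with probability at least $1/2$ there are at most $b$ open rounds.

Suppose that $\theta^0\in\Theta'$ and all $\delta_{\mathbf v}\le\beta/(8N)$. Coupling forward samples shows that $P_\theta$ and $P_{\theta^0}$ are within $\beta/(8N)$ in total variation. Conditioning on a query multiplies this bound by at most $2/\beta$. So the laws of the first $N$ rounds are within $1/4$.

Under $\theta$, therefore, $\tau\le b$ at time $N$ with probability at least $1/4$. On this event (4) gives $\hat P(W=w)\gtrsim1/(1+b)$, while $P_\theta(W=w)\le1/N$. By Pinsker's inequality, $E_\theta L_N\ge c'>0$ for all large $N$, uniformly over these $\theta$. This proves the claim about $Max(N)$. These $\theta$ have prior probability $\Omega(\prod_{\mathbf v}N^{-\alpha_{w|\mathbf v}})=\Omega(N^{-a})$, which proves the claim about $Bayes(N)$. ∎

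## 5 Unconfounded Networks

Throughout this section $\theta$ is positive, but its entries may be arbitrarily small. We therefore need a comparison between true and estimated probabilities that holds at all times and uniformly in $\theta$.

Let $B_j$ be the partial sums of an i.i.d. Bernoulli($p$) sequence, and let $\lambda=1/n$. The two processes $\exp(\pm\lambda B_j-jp(e^{\pm\lambda}-1))$ are nonnegative supermartingales. We have $e^\lambda-1\le\lambda(1+\lambda)$ and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. By Ville's maximal inequality, each of

$$\sup_j\,[B_j-(1+\lambda)jp]\qquad\text{and}\qquad\sup_j\,[jp/(1+\lambda)-B_j]$$

exceeds $y$ with probability at most $e^{-y/n}$.

Apply this to every entry of every row, and to the number $c_{q,\rho}$ of answers to $q$ that have updated $\rho$. After absorbing the prior counts, we obtain a random variable $K\ge1$, with $\|K\|_s\lesssim1$ for each fixed $s$, such that at all times

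$$\hat\theta_{x|\rho}\le(1+\tfrac1n)\theta_{x|\rho}+\frac K{m_\rho},\qquad \theta_{x|\rho}\le(1+\tfrac1n)\hat\theta_{x|\rho}+\frac K{m_\rho},\qquad c_{q,\rho}\le2k_qP_q(\rho)+K. \tag{6}$$

For an assignment $z$ to some of the variables, let $P^z$ be the law obtained by fixing them and drawing the others from their rows. Let $P^z(\rho)$ be the probability that row $\rho$ is used in this draw, which is zero for a fixed variable. Then

$$P_q(\rho)=\sum_zP(z\mid q)P^z(\rho),$$

where $z$ ranges over the assignments to $An(\mathbf Q)$ that extend $q$. Define

$$R=\sum_\rho\frac{P(\rho)}{m_\rho},\qquad R_q=\sum_\rho\frac{P_q(\rho)}{m_\rho},\qquad R^z=\sum_\rho\frac{P^z(\rho)}{m_\rho}.$$

The next lemma uses a first-error decomposition, in the spirit of the simulation lemma of reinforcement learning [6].

**Lemma 5.1** *At all times, $\hat R^z\lesssim KR^z$ and $R^z\lesssim K\hat R^z$. In particular, $R\lesssim K\hat R$.*

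*Proof.* For an instance $\mathbf x$, let $f(\mathbf x)$ be the sum of $1/m_\rho$ over the rows used by its unfixed variables. Then $R^z$ and $\hat R^z$ are the means of $f$ under $P^z$ and $\hat P^z$, and $0\le f\le n/\alpha_{\min}$.

By (6), each $\hat\theta_{x|\rho}$ is a sum of two nonnegative parts: a main part at most $(1+1/n)\theta_{x|\rho}$, and a remainder at most $K/m_\rho$. Expand the product $\hat P^z(\mathbf x)$ according to the first variable, in topological order, at which a remainder is taken.

The term with no remainder contributes at most $eR^z$ to the mean of $f$. In the term whose first remainder is at $X_i$, bound $f$ by its maximum and sum out the later variables. This term contributes at most

$$\frac n{\alpha_{\min}}\cdot e\sum_{\mathbf u}P^z(i,\mathbf u)\frac{r_iK}{m_{(i,\mathbf u)}}.$$

Summing over $i$ proves the first inequality. The second is symmetric, and the last is the case of empty $z$. ∎

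The following lemma is the only place where we use the absence of confounders.

**Lemma 5.2** *Let $\kappa=1$ if there is no confounder, and $\kappa=1/\min_{\mathbf x}P(\mathbf x)$ otherwise. Whenever the greedy learner chooses $q$,*

$$R\lesssim\kappa K^2R_q.$$

*Proof.* Put $S^z=\sum_\rho\hat P(\rho)\hat P^z(\rho)g_\rho$, so that $S(q)=\sum_z\hat P(z\mid q)S^z$. We claim that the chosen query satisfies

$$S(q)\le\kappa\sum_zP(z\mid q)S^z. \tag{7}$$

If there is a confounder, this follows from $P(z\mid q)\ge1/\kappa$.

Suppose there is none. Then each uncontrollable variable in $An(\mathbf Q)$ has all its children in $An(\mathbf Q)$. So $S^z$ depends only on the restriction $q_z$ of $z$ to $\mathcal C\cap An(\mathbf Q)$. This restriction is itself a query with the same updateable variables as $q$, and hence $S(q_z)=S^z$. Maximality of $q$ gives $S^z\le S(q)$ for all $z$. But $S(q)$ is an average of the $S^z$ with positive weights, so they all equal $S(q)$. Thus (7) holds with equality.

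By Lemmas 2.1 and 5.1, $S^z\lesssim\hat R\hat R^z\lesssim K\hat RR^z$. Cauchy–Schwarz and (7) now give

$$\hat R^2\le D\sum_\rho\frac{\hat P(\rho)^2}{m_\rho^2}\lesssim S(\emptyset)\le S(q)\lesssim\kappa K\hat RR_q.$$

Divide by $\hat R$ and use $R\lesssim K\hat R$. ∎

So without a confounder, the score of a winning query does not depend on the learner's prediction of the upstream values. We convert this into a risk bound, allowing an extra term that we will need in Section 6.

**Lemma 5.3** *Suppose a learner uses the update rule of Section 2, and that for some nonrandom $\kappa\ge1$ each chosen query satisfies*

$$R\lesssim\kappa K^2\Big(R_q+\frac1{k_q+1}\Big). \tag{8}$$

*Then after $N$ queries, $\|R\|_8\lesssim\kappa/N$ and $\|L_N\|_2\lesssim\kappa/N$.*

*Proof.* We use two binomial estimates, uniform in $j$ and $p$:

$$\big\|(1+B_j)^{-1}\big\|_s\lesssim\frac1{1+jp},\qquad \Big\|\max_{l\le j}|B_l-lp|^2\Big\|_s\lesssim1+jp. \tag{9}$$

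The first follows from the Chernoff bound $\Pr(B_j<jp/2)\le e^{-jp/8}$. The second follows from the inequalities of Doob and Rosenthal.

Some query is asked at least $k=\lceil N/|\mathcal Q|\rceil$ times. Apply (8) just before its $k$th use. Since $R$ never increases, at time $N$

$$R\lesssim\kappa K^2\Big(\frac1k+\sum_{q,\rho}\frac{P_q(\rho)}{1+B_{q,\rho}}\Big).$$

Here $B_{q,\rho}$ counts the updates of $\rho$ in the first $k-1$ terms of the answer sequence of $q$. It is binomial with parameters $k-1$ and $P_q(\rho)$. By (9), each summand has $L^{16}$ norm $\lesssim1/k$. Hölder's inequality gives $\|R\|_8\lesssim\kappa/N$.

It remains to handle the random number of observations in each row. Let $\ell_\rho(j)$ be the value of $KL(\theta_\rho\|\hat\theta_\rho)$ after $j$ terms of the row's sequence, of which $B_{j,x}$ equal $x$. Bounding KL by $\chi^2$ gives

$$(j+1)\ell_\rho(j)\lesssim\sum_x\frac{1+|B_{j,x}-j\theta_{x|\rho}|^2}{1+B_{j,x}}.$$

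For $J=1,2,4,\dots$, let $V_{\rho,J}$ be the maximum of the left side over $J\le j+1<2J$. In this range the denominator is at least $1+B_{J-1,x}$. So (9) and Hölder's inequality give $\|V_{\rho,J}\|_4\lesssim1$. Put

$$y_J=\frac{\kappa J}{NP(\rho)},\qquad V_\rho=\sum_J\frac{V_{\rho,J}}{y_J+1/y_J}.$$

The weights in this sum total at most $4$, so $\|V_\rho\|_4\lesssim1$.

Suppose the row has $j$ observations at time $N$, with $J\le j+1<2J$. Then $m_\rho\lesssim J$, so $1/y_J\lesssim NR/\kappa$. Therefore

$$P(\rho)\ell_\rho(j)\le\frac{P(\rho)}JV_{\rho,J}\le\frac\kappa NV_\rho(1+y_J^{-2})\lesssim\frac\kappa NV_\rho\big(1+(NR/\kappa)^2\big).$$

Sum over the rows and apply Hölder's inequality once more. ∎

For bounded domain sizes, and hyperparameters bounded above and away from zero, the hidden constants in Lemmas 5.1–5.3 are polynomial in $D$ and $|\mathcal Q|$.

We next find the leading constant at a fixed $\theta$. This step follows familiar lines in sequential design [7, 12], and the use of reciprocal risk with Cauchy–Schwarz also appears in [8].

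**Lemma 5.4** *On every network and for every positive $\theta$, the greedy learner has $N\,E_\theta L_N\to\Phi(\theta)/2$.*

*Proof.* By Lemmas 5.2 and 5.3 and the monotonicity of $R$, almost surely $R\to0$. So all $m_\rho\to\infty$ and $\hat\theta\to\theta$. Put

$$A=\sum_\rho\frac{d_\rho P(\rho)}{\nu_\rho},\qquad T(q)=\sum_\rho\frac{d_\rho P(\rho)P_q(\rho)}{\nu_\rho^2}.$$

Since $\hat P_q(\rho)=(1+o(1))P_q(\rho)$, Lemma 2.1 and (2) give $2S(q)=(1+o(1))T(q)$. Asking $q$ decreases $A$ by $(1+o(1))T(q)$.

The objective in (3) is strictly convex, so it has a unique minimizer $\mu^*$, whose coordinates are positive. As $\mu^*$ is a mixture of the $P_q$, Cauchy–Schwarz gives

$$A^2\le\Phi\sum_\rho\frac{d_\rho P(\rho)\mu^*_\rho}{\nu_\rho^2}\le\Phi\max_qT(q).$$

Hence each round increases $1/A$ by at least $(1-o(1))/\Phi$, and $\limsup NA\le\Phi$. Every limit point of $\nu/N$ therefore minimizes (3). Thus $m_\rho/N\to\mu_\rho^*$ almost surely.

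Anscombe's theorem [1] says that the central limit theorem for i.i.d. sums remains valid at a random index whose ratio to $N$ converges in probability to a positive constant. With the quadratic expansion of KL, it shows that $2m_\rho KL(\theta_\rho\|\hat\theta_\rho)$ converges in law to $\chi^2_{d_\rho}$. The variables $NP(\rho)KL(\theta_\rho\|\hat\theta_\rho)$ are bounded in $L^2$ by Lemma 5.3. So their means converge to $d_\rho P(\rho)/(2\mu^*_\rho)$, and these limits sum to $\Phi/2$. ∎

*Proof of Theorem 3.2(a).* Lemmas 5.2 and 5.3 give $NE_\theta L_N\lesssim1$ uniformly in $\theta$. Lemma 5.4 and dominated convergence then give the limit of $N\cdot Bayes(N)$.

Suppose that $X\in\mathcal C$ has a child, and let $q$ be a query $X=x$. With positive prior probability, $P(X=x)<1/d$. The child's rows with $X=x$ have total mass $1$ under $P_q$ and $P(X=x)$ under $P$, so one of them has $P_q(\rho)/P(\rho)>d$. The derivative of the objective in (3), at $P_\emptyset$ toward $P_q$, is then $d-\sum_\rho d_\rho P_q(\rho)/P(\rho)<0$. So $\Phi<d$ on this event. ∎

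*Proof of Theorem 3.3.* We always have $L_N\le\max_{\mathbf x}\ln(1/\hat P(\mathbf x))\lesssim\ln(N+1)$. Together with Lemma 5.3, this gives

$$E_\theta L_N\lesssim(\kappa/N)^\gamma\ln(N+1)\qquad(0<\gamma\le1).$$

Now $\kappa^\gamma\le\sum_{\mathbf x}P(\mathbf x)^{-\gamma}$. Under the prior, each $P(\mathbf x)$ is a product of independent Beta variables with first parameters at least $\alpha_{\min}$. So $E_\Pi\kappa^\gamma<\infty$ for $\gamma<\alpha_{\min}$, which proves the first claim. If $\alpha_{\min}>1$, then $\kappa$ is integrable and dominated convergence applies to Lemma 5.4. ∎

## 6 A Repaired Algorithm

The trap persists because the learner never checks whether a query reaches the rows it was meant to reach. We can add this check without changing the estimator. Let $M=\min_\rho m_\rho$. For each nonempty query, replace $\hat P_q(\rho)$ in (1) by

$$h_q(\rho)=\frac{c_{q,\rho}+M\hat P_q(\rho)}{k_q+M}.$$

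The model's prediction now counts as $M$ imaginary answers, pooled with the answers actually received. We call the result the *repaired learner*. It needs no additional inference, no forced exploration and no tuning parameter. It stores one counter per row for each query it has asked.

**Theorem 6.1** *The repaired learner satisfies all the conclusions of Theorem 3.2(a), for every $\mathcal G$, $\mathcal C$ and Dirichlet prior.*

*Proof.* Suppose it chooses $q\neq\emptyset$. The score of $q$ is at least $S(\emptyset)\gtrsim\hat R^2$, and it is $\lesssim\hat R\sum_\rho h_q(\rho)/m_\rho$. By (6) and $m_\rho\ge M\ge\alpha_{\min}$,

$$\hat R\lesssim\sum_\rho\frac{h_q(\rho)}{m_\rho}\le2R_q+\sum_\rho\frac{K+M}{(k_q+M)m_\rho}\lesssim R_q+\frac K{k_q+1}.$$

Lemma 5.1 now gives (8) with $\kappa=1$. For $q=\emptyset$, (8) is trivial. Lemma 5.3 yields $Max(N)=O(1/N)$.

For fixed positive $\theta$, it follows as before that $M\to\infty$ and $\hat\theta\to\theta$. If $k_q\to\infty$, both $c_{q,\rho}/k_q$ and $\hat P_q(\rho)$ tend to $P_q(\rho)$. If $k_q$ stays bounded, the weight of $\hat P_q(\rho)$ in $h_q(\rho)$ tends to one. Also, $h_q(\rho)=0$ whenever $P_q(\rho)=0$. Hence $h_q(\rho)=(1+o(1))P_q(\rho)$ almost surely, and the proofs of Lemma 5.4 and Theorem 3.2(a) apply unchanged. ∎

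## 7 Discussion and Conclusions

The greedy learner converges uniformly over positive parameters exactly when the network has no confounder. If there is one, and the prior gives one of its values less than one imaginary sample, the learner loses to random sampling by a power of $N$ in its own Bayes risk. The repair retains the approximation made in [11], which holds the weights $\hat P(\rho)$ fixed while scoring a query. It also continues to discard upstream observations when estimating. Using the answers to correct the predicted reach of each query is enough.

Tong and Koller also sketch a causal variant, in which queries are interventions and every unqueried variable is updateable. There $P_q=P^z$ for the single assignment $z=q$, so (7) holds with $\kappa=1$. Our proof therefore gives the conclusions of Theorem 3.2(a) for that variant on every graph. Confounding thus separates selecting from intervening even though all variables are observed and no causal quantity is being estimated.

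Our lower bounds concern a fixed network as $N$ grows, and their constants may be small. We do not claim that the trap explains the weaker gains reported in [11] for uninformative priors. The constant $\Phi$ optimizes the allocation of queries for their update rule, and an estimator using the full likelihood may do better. Finally, Theorems 3.2 and 3.3 determine the Bayes exponent in the cases noted in Section 3, but in general they only bracket it. Its exact value for an arbitrary confounded network and prior remains open.
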